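# THE MIXED ESTIMATOR OF EXPLANATORY POWER: EFFICIENCY WITHOUT UNDERSMOOTHING AND A CHARACTERIZATION OF THE EPANECHNIKOV KERNEL

Claude

*Autonomous unpublished manuscript*

Doksum and Samarov proposed, on the evidence of simulations, to estimate the nonparametric $R$-squared by averaging its leave-one-out and all-in versions at a cross-validated bandwidth. We ask whether one half is the right weight and what the averaging achieves. We consider local polynomial fits with compactly supported radial kernels, in the interior of a smooth random design, with heteroscedastic errors having all moments. For the Epanechnikov kernel, the weight one half cancels the leading bias in every dimension and for every degree of fit. For local constant and local linear fits, no other kernel in our class has a weight that does so in every dimension. With these two fits, the Epanechnikov kernel and a four times continuously differentiable regression function, the average is root-$n$ efficient up to dimension seven and can fail in dimension eight. Each of its two components generally fails from dimension four on. For the local constant fit, the dimension may be that of an unknown manifold carrying the covariates. We also find the exact smoothness threshold when the leading smoothing bias is nondegenerate, and extend the efficiency results to convex global functionals.

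**1. Introduction.** Let $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$ be the regression of a response on $d$ covariates. Their explanatory power is measured by Pearson's correlation ratio $\eta^2=\mathrm{Var}(m(\mathbf X))/\mathrm{Var}(Y)$. Doksum and Samarov (1995) estimated $\eta^2$ by comparing the responses with the fitted values of a kernel smoother. The fit at $\mathbf X_i$ can be computed without the $i$th observation ("one-out") or with it ("all-in"). With the bandwidth chosen to maximize the one-out estimate, they observed in simulations that the two versions err by similar amounts in opposite directions. They therefore suggested

$$\hat\eta^2(\text{mixed})=\tfrac12\{\hat\eta^2(\text{one-out})+\hat\eta^2(\text{all-in})\}.\tag{1.1}$$

Their theory uses a nonrandom, undersmoothed bandwidth, at which the two versions are asymptotically equivalent. It does not explain the success of (1.1).

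Why should the truth lie halfway? For least squares in a correct linear model, training error and prediction error are symmetric about the noise variance to first order. A cross-validated smoother, however, is not a projection, and its squared bias is as large as its variance and depends on the unknown $m$.

The following calculation suggests the answer. For a second-order kernel $K$ and bandwidth $h$, the one-out residual mean square exceeds the mean square of the true errors by about

$$bh^4+\frac{V\int K^2}{nh^d},$$

where $b$ and $V$ are unknown. The all-in residual mean square is smaller than the one-out one by about $2VK(0)/(nh^d)$. At the minimizing bandwidth, the first term of the display is $d/4$ times the second, so $b$ drops out. The midpoint is thus correct when

$$K(0)=\Big(1+\frac d4\Big)\int K^2 .\tag{1.2}$$

The Epanechnikov kernel satisfies (1.2) in every dimension.

In Section 2 we prove an expansion of the mixed estimator at the data-driven bandwidth, for a general kernel, mixing weight and degree of fit. Asymptotic optimality of cross-validation is not enough for this, since the canceling terms can be much larger than $n^{-1/2}$. We use the first-order condition of the empirical criterion itself. In Section 3 we characterize the Epanechnikov kernel and show that our restrictions on dimension and smoothness are sharp. Section 4 treats convex functionals and estimation of the loss of the smoother. The longer proofs are in Section 5. All limits are for a fixed distribution.

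Efficiency results for one-step estimators of $\eta^2$ built from a general regression fit require the fit to converge faster than $n^{-1/4}$ [Williamson, Gilbert, Carone and Simon (2021); Dette and Han (2026), Theorem 2.4]. For a cross-validated second-order smoother this means $d\le3$. For closely related functionals, Balakrishnan, Kennedy and Wasserman (2023) show that the requirement cannot be relaxed if only the accuracy of the fit is known. McGrath and Mukherjee (2022) show that, at low regularity, plug-in and one-step estimators built from wavelet projections must depart from prediction-optimal tuning. In contrast, (1.1) can be efficient when computed from a single fit that is tuned purely for prediction and converges at the rate $n^{-2/11}$.

Estimators tuned for the functional also get past $n^{-1/4}$. See Hall and Marron (1990) and Spokoiny (2002) for the residual variance, and Newey and Robins (2018) and McClean, Balakrishnan, Kennedy and Wasserman (2024) for constructions that need only smoothness greater than $d/4$. We do not improve that threshold. Our result is that part of the same gain is available with no undersmoothing, sample splitting or second tuning parameter.

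The closest earlier idea we know is Wahba's (1983) argument that the average squared error of an optimally tuned spline is roughly the error variance times the average leverage; see also Nychka (1988). There the relation holds up to a constant near one, whereas efficiency needs the constant to be exactly one and the remainder to be controlled. Fukunaga and Hummels (1987) used resubstitution and leave-one-out errors to bracket the Bayes error. Expansions of the cross-validation criterion and its derivative go back to Härdle and Marron (1985) and Härdle, Hall and Marron (1988). For local polynomial asymptotics see Ruppert and Wand (1994) and, on manifolds, Bickel and Li (2007).

**2. The mixed estimator at the cross-validated bandwidth.** Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. Put $\varepsilon=Y-m(\mathbf X)$ and $\sigma^2(\mathbf x)=E(\varepsilon^2|\mathbf X=\mathbf x)$. Following Doksum and Samarov, we avoid boundary effects by means of a weight function $w\ge0$, normalized so that $Ew(\mathbf X)=1$. The target is

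$$\eta^2=1-\frac{Ew(\mathbf X)\varepsilon^2}{\sigma_Y^2},\qquad \sigma_Y^2=Ew(\mathbf X)(Y-\mu_Y)^2,\qquad \mu_Y=Ew(\mathbf X)Y .$$

A subscript $i$ denotes evaluation at $\mathbf X_i$. Write $\langle u,v\rangle=n^{-1}\sum w_iu_iv_i$, let $\|\cdot\|$ be the corresponding norm, and let $s_Y^2=\min_\alpha\|Y-\alpha\|^2$.

If $m$ were known we could use $\eta_n^2=1-\|\varepsilon\|^2/s_Y^2$. By the delta method,

$$\eta_n^2-\eta^2=\frac1{n\sigma_Y^2}\sum w_i\{(1-\eta^2)(Y_i-\mu_Y)^2-\varepsilon_i^2\}+o_p(n^{-1/2}).$$

This is expansion (2.15) of Doksum and Samarov, and its influence function is the efficient one in the nonparametric model. We call an estimator *efficient* if it equals $\eta_n^2+o_p(n^{-1/2})$.

Fix a degree $p\ge0$ and a profile $k$. Let $\hat m_i$ be the value at $\mathbf X_i$ of the polynomial of degree $p$ fitted to the observations $j\ne i$ by least squares with weights $k(|\mathbf X_j-\mathbf X_i|/h)$. Let $\tilde m_i$ be the same with $j=i$ included. The one-step and correlation-type estimators are, in the original numbering,

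$$\hat\eta_1^2(h)=1-\frac{\|Y-\hat m\|^2}{s_Y^2},\qquad \hat\eta_3^2(h)=1-\min_{\alpha_1,\alpha_2}\frac{\|Y-\alpha_1-\alpha_2\hat m\|^2}{s_Y^2}.$$

The second is the squared weighted correlation of $Y$ and $\hat m$. Their all-in versions are denoted by $\tilde\eta_j^2(h)$. Let $\hat h$ maximize $\hat\eta_j^2(h)$ over the interval $H_n$ of Condition 4 below. For $j=1$ this is ordinary cross-validation, and for $j=3$ it is the selector $h_{\rm COR}$ of Doksum and Samarov. For real $\lambda$ define

$$\hat\eta^2_{j,\lambda}=(1-\lambda)\hat\eta_j^2(\hat h)+\lambda\tilde\eta_j^2(\hat h).$$

Their mixed estimator is $\hat\eta^2_{3,1/2}$.

The order of the fit is $r=2\lfloor p/2\rfloor+2$. Its equivalent kernel on $R^d$ is $K(\mathbf u)=k(|\mathbf u|)P(\mathbf u)$, where $P$ is the unique polynomial of degree at most $p$ such that

$$\int K(\mathbf u)q(\mathbf u)\,d\mathbf u=q(0)\tag{2.1}$$

for all polynomials $q$ of degree at most $p$. By uniqueness $P$ is radial, so it is a polynomial in $|\mathbf u|^2$ of degree at most $r/2-1$. By symmetry, (2.1) then holds up to degree $r-1$. Also $K(0)=k(0)\int kP^2>0$. Put

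$$R=\int K^2,\qquad \lambda^*=\Big(1+\frac d{2r}\Big)\frac{R}{2K(0)}.\tag{2.2}$$

Let $h^rB(\mathbf x)$ be the leading bias of the fit (see Lemma 5.1). For example, when $p=1$, $B$ is a constant times the Laplacian of $m$. Finally, let

$$V=\int w\sigma^2\,d\mathbf x,\qquad b_1=E\,wB^2,\qquad b_3=\min_{\alpha_1,\alpha_2}E\,w(B-\alpha_1-\alpha_2m)^2 .$$

THEOREM 2.1. *Assume the following conditions.*

*Condition 1. $\mathbf X$ has a density $f$ with respect to volume on $\mathcal X$. Either $\mathcal X=R^d$ (the flat case), or $p=0$ and $\mathcal X$ is a $d$-dimensional $C^\infty$ embedded submanifold of a Euclidean space (the curved case). The weight $w$ is $C^1$ on $\mathcal X$ and has compact support. On a neighborhood $U$ of this support, $f$ and $\sigma^2$ are positive and $C^4$, and $E(|\varepsilon|^q|\mathbf X=\mathbf x)$ is bounded for each $q$.*

*Condition 2. The function $m$ is not constant on $\{w>0\}$. In the flat case, $m$ has derivatives of order $r$ on $U$ that are locally Hölder with exponent $s-r\in(0,1]$. In the curved case, $m$ is $C^4$ on $U$ and $s=3$.*

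*Condition 3. The profile $k$ is $C^2$ on $[0,1]$, positive on $[0,1)$ and zero on $[1,\infty)$, with $k(0)=1$.*

*Condition 4. $H_n=[n^{a-1/d},n^{-a}]$, where $0<a<1/\{d(d+2r+4)\}$.*

*Let $j\in\{1,3\}$, suppose that $b=b_j>0$, and put*

$$h_*=\Big(\frac{dRV}{2rbn}\Big)^{1/(2r+d)},\qquad L_n=\Big(1+\frac d{2r}\Big)\frac{RV}{nh_*^d}\asymp n^{-2r/(2r+d)}.\tag{2.3}$$

*Then $\hat h/h_*\to1$ in probability, and*

$$\hat\eta^2_{j,\lambda}-\eta_n^2=\Big(\frac\lambda{\lambda^*}-1\Big)\frac{L_n}{\sigma_Y^2}\{1+o_p(1)\}+O_p\big(n^{-2s/(2r+d)}\big)+o_p(n^{-1/2}).\tag{2.4}$$

Thus, when $b_j>0$ and $d\ge2r$, no weight other than $\lambda^*$ gives an efficient estimator. The weight $\lambda^*$ involves none of $m$, $f$, $\sigma^2$ and $w$. It is the same for $j=1$ and $j=3$, although the two bandwidths differ in general.

THEOREM 2.2. *Under Conditions 1–4, the estimator $\hat\eta^2_{j,\lambda^*}$, $j\in\{1,3\}$, is efficient in each of the following cases:*

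(i) *$b_j>0$ and $s>(d+2r)/4$;*

(ii) *$m$ is $C^{r+2}$ on $U$ and $d<2r+4$, whether or not $b_j>0$.*

REMARK 2.1. For local linear fits in dimensions 5, 6 and 7, case (i) requires $s>2.25$, $2.5$ and $2.75$. These values are below $d/2$, the smoothness at which the minimax rate for estimating $m$ reaches $n^{-1/4}$ [Stone (1982)].

REMARK 2.2. Some upper limit on $h$ is needed for $h_{\rm COR}$. If $p=0$ and $h\to\infty$, then $\hat m_i$ tends to the mean of the other responses. This is an affine function of $Y_i$, so $\hat\eta_3^2(h)\to1$ whatever the value of $\eta^2$.

**3. Choice of the kernel and sharpness of the results.** We now determine when equal weights are correct.

THEOREM 3.1. (i) *If $k(t)=(1-t^2)_+$, then $\lambda^*=1/2$ for every $d\ge1$ and every $p\ge0$.*

(ii) *Let $p\in\{0,1\}$ and let $k$ satisfy Condition 3. If $\lambda^*$ has the same value for all $d\ge1$, then that value is $1/2$ and $k(t)=(1-t^2)_+$.*

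PROOF. (i) On the unit ball, $K$ is a polynomial of degree at most $r$ that vanishes on the boundary. By Euler's identity, the polynomial $q=K-r^{-1}\mathbf u\cdot\nabla K$ has degree less than $r$, and $q(0)=K(0)$. Applying (2.1) and integrating by parts gives

$$K(0)=\int K^2-\frac1{2r}\int\mathbf u\cdot\nabla(K^2)=\Big(1+\frac d{2r}\Big)R .$$

(ii) Here $r=2$ and $K$ is proportional to $k(|\mathbf u|)$, so (2.2) reads

$$2\lambda^*\int_0^1k\,t^{d-1}dt=\Big(1+\frac d4\Big)\int_0^1k^2t^{d-1}dt=\int_0^1\Big(k^2-\frac12tkk'\Big)t^{d-1}dt .$$

The continuous function $k(k-tk'/2-2\lambda^*)$ is therefore orthogonal to all polynomials on $[0,1]$, and so it vanishes. Hence $k-tk'/2=2\lambda^*$ on $[0,1)$. Setting $t=0$ gives $\lambda^*=1/2$. The solutions of the differential equation are then $1-ct^2$, and $k(1)=0$ gives $c=1$. □

The identity in (i) is closely related to the first-order conditions behind the classical optimality of this kernel [Sacks and Ylvisaker (1978); Fan, Gasser, Gijbels, Brockmann and Engel (1997)]. Together with Theorem 2.2 it gives the following.

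COROLLARY 3.1. *Assume Conditions 1–4, with $k(t)=(1-t^2)_+$, $p\in\{0,1\}$ and $m\in C^4(U)$. If $d\le7$, then the equally weighted estimators $\hat\eta^2_{1,1/2}$ and $\hat\eta^2_{3,1/2}$ are efficient.*

In the curved case the ambient dimension is arbitrary. The estimator uses no knowledge of the manifold, and $d$ enters only through the wide search interval $H_n$.

EXAMPLE 3.1. Doksum and Samarov used the quartic profile $k(t)=(1-t^2)_+^2$. For $p\in\{0,1\}$, a beta integral gives

$$\lambda^*=\frac{6(d+4)}{(d+6)(d+8)}<\frac12 .$$

For $d=1$ this is $10/21$. By (2.4), the leading biases of the one-out, all-in and equally weighted estimators are then in the proportions $-1:1.1:0.05$. So averaging removes 95% of the one-out bias.

In the eight settings of their Table 2, the ratio of the absolute all-in bias to the absolute one-out bias ranges from 0.59 to 1.65, and the ratio of the totals is 1.05. The comparison is only indicative, since they had $n=200$ and a data-dependent weight function. For $d\ge4$ and $b_j>0$, the bias left by the quartic kernel with equal weights destroys efficiency.

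The next result shows that neither inequality in Theorem 2.2 can be relaxed by any choice of profile and fixed weight.

THEOREM 3.2. *Let $\mathbf X$ be uniform on $[0,1]^d$, let $\varepsilon$ be standard normal and independent of $\mathbf X$, and let $w$ be $C^1$ with support in the open cube. Assume Conditions 3 and 4, and fix $p$, $\lambda$ and $j\in\{1,3\}$. Let $r<s\le r+1$ and $s\le(d+2r)/4$. Then there are a function $m$ satisfying Condition 2 with $b_j>0$, and a constant $c>0$, such that*

$$P\big(|\hat\eta^2_{j,\lambda}-\eta_n^2|\ge cn^{-2s/(2r+d)}\big)\to1$$

*along a subsequence. In particular, $\hat\eta^2_{j,\lambda}$ is not efficient. If $s=r+1$, so that $d\ge2r+4$, then $m$ can be taken analytic and no subsequence is needed.*

**4. Convex global functionals and the loss of the smoother.** The cancellation is not peculiar to squared error. Let $\phi$ be $C^4$, with $\phi''>0$, on an open interval containing the values of $m$ on the support of $w$. The one-step estimator of $S=Ew(\mathbf X)\phi(m(\mathbf X))$ is

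$$\hat S(h)=n^{-1}\sum w_i\{\phi(\hat m_i)+\phi'(\hat m_i)(Y_i-\hat m_i)\}.$$

Let $\tilde S(h)$ and $S_n$ be the same expression with $\tilde m_i$ and $m_i$ in place of $\hat m_i$. Let $\hat h$ maximize $\hat S$ over $H_n$. This is cross-validation under a Bregman loss [cf. Fan and Zhang (2005)]. Put $\hat S_\lambda=(1-\lambda)\hat S(\hat h)+\lambda\tilde S(\hat h)$ and

$$g=\tfrac12w\,\phi''(m),\qquad V=\int g\sigma^2\,d\mathbf x,\qquad b=E\,gB^2 .$$

THEOREM 4.1. *Assume Conditions 1–4. If $b>0$, define $h_*$ and $L_n$ by (2.3). Then $\hat h/h_*\to1$ in probability, and*

$$\hat S_\lambda-S_n=(\lambda/\lambda^*-1)L_n\{1+o_p(1)\}+O_p\big(n^{-2s/(2r+d)}\big)+o_p(n^{-1/2}).$$

*Moreover, $\hat S_{\lambda^*}-S_n=o_p(n^{-1/2})$ in both cases of Theorem 2.2, with $b$ in place of $b_j$.*

For binary $Y$ and $\phi(t)=t\log t+(1-t)\log(1-t)$, $\hat S$ is the leave-one-out log-likelihood. Under the conditions of Corollary 3.1, the average of the training and leave-one-out logarithmic losses at $\hat h$ therefore estimates the weighted conditional entropy of $Y$ efficiently.

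The difference of the two versions is also informative.

PROPOSITION 4.1. *Under the assumptions of Theorem 2.1 with $j=1$, at $h=\hat h$,*

$$\frac{\lambda^*\{\|Y-\hat m\|^2-\|Y-\tilde m\|^2\}}{\|\hat m-m\|^2}\to1\quad\text{in probability.}$$

For the Epanechnikov kernel, half the gap between the leave-one-out and training errors thus estimates the actual loss of the cross-validated fit.

**5. Proofs.** We treat two criteria together.

- The *one-step criterion* is $Q=-\hat S$, with $Q^0=-S_n$, with $g$ as in Section 4, and with $\Pi$ the identity operator.
- The *correlation criterion* is $Q=\min_{\alpha_1,\alpha_2}\|Y-\alpha_1-\alpha_2\hat m\|^2$, with $Q^0=\|\varepsilon\|^2$ and $g=w$. Here $\Pi$ is the projection onto the orthogonal complement of $\{1,m\}$ in $L^2(wf)$.

In both cases $\tilde Q$ is the all-in version, $\hat h$ minimizes $Q$, $V=\int g\sigma^2$ and $b=Eg(\Pi B)^2$. Taking $\phi(t)=t^2$ for $j=1$, we have $s_Y^2\{\hat\eta_j^2(h)-\eta_n^2\}=Q^0-Q$, and likewise for the all-in versions. The proofs show that all these quantities are well defined on $H_n$ with probability tending to one.

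Write $D=h\,\partial/\partial h$, fix $\gamma=a/5$, and put

$$N=(n-1)h^d,\quad \delta=N^{-1/2},\quad \rho=h^r+\delta,\quad \Delta=n^{\gamma-1/2},\quad e=\delta^2(h^2+\rho)+\Delta\rho .$$

Uniformly on $H_n$,

$$n^{2\gamma}\rho\to0,\qquad \Delta=o(\delta),\qquad e=o(\rho^2),\qquad e=o(\delta^2)+o(n^{-1/2}).\tag{5.1}$$

Observations outside $U$ play no role for large $n$, so we set their errors to zero.

For $\mathbf x$ in a compact neighborhood of the support of $w$, we use local coordinates $\pi_{\mathbf x}(\mathbf v)$, $\mathbf v\in R^d$, with $|\pi_{\mathbf x}(\mathbf v)-\mathbf x|=|\mathbf v|$. In the flat case $\pi_{\mathbf x}(\mathbf v)=\mathbf x+\mathbf v$. In the curved case, write $\mathcal X$ near $\mathbf x$ as a graph $\mathbf x+\mathbf t+A(\mathbf t)\mathbf t$ over its tangent space, where $A(\mathbf t)$ maps into the normal space and $A(0)=0$. Then take $\mathbf v=(I+A^TA)^{1/2}\mathbf t$. By compactness, these charts cover the intersections of $\mathcal X$ with balls of a fixed radius, and their derivatives are bounded uniformly in $\mathbf x$.

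Let $f_{\mathbf x}$, $m_{\mathbf x}$ and $\sigma^2_{\mathbf x}$ be the density, regression and variance in these coordinates, so that $f_{\mathbf x}(0)=f(\mathbf x)$. Let $z(\mathbf u)$ be the vector of monomials of degree at most $p$, and let $z_0=z(0)$. Define

$$G_h=\int k(|\mathbf u|)zz^Tf_{\mathbf x}(h\mathbf u)\,d\mathbf u,\qquad W(h,\mathbf u)=z_0^TG_h^{-1}z(\mathbf u)k(|\mathbf u|),\qquad l_h(\mathbf x)=z_0^TG_h^{-1}z_0,$$

$$\beta_h(\mathbf x)=\int Wf_{\mathbf x}(h\mathbf u)\{m_{\mathbf x}(h\mathbf u)-m(\mathbf x)\}\,d\mathbf u,\qquad v_h(\mathbf x)=\int W^2(\sigma_{\mathbf x}^2f_{\mathbf x})(h\mathbf u)\,d\mathbf u,$$

and $M(h)=Eg(\Pi\beta_h)^2$.

LEMMA 5.1. *Under Conditions 1–3, $B=\lim_{h\to0}h^{-r}\beta_h$ exists. Uniformly on the support of $w$:*

(a) *$v_h=R\sigma^2/f+O(h^2)$, $Dv_h=O(h^2)$, $l_h=K(0)/f+O(h^2)$ and $|\beta_h|+|D\beta_h|=O(h^r)$;*

(b) *$M=bh^{2r}+O(h^{2s})$ and $DM=2rbh^{2r}+O(h^{2s})$;*

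(c) *if $m$ is $C^{r+2}$, then $\beta_h=h^rB+O(h^{r+2})$.*

*In the flat case, the constants in* (a) *depend on $m$ only through bounds on its derivatives up to order $r$.*

PROOF. The definitions make sense for negative $h$, and $W(-h,-\mathbf u)=W(h,\mathbf u)$. Hence $v_h$, $l_h$ and $\beta_h$ are even in $h$. Since $W(0,\mathbf u)f(\mathbf x)=K(\mathbf u)$, the statements about $v_h$ and $l_h$ follow. In the curved case, $\beta_h$ is an even $C^4$ function vanishing at zero. So $\beta_h=h^2B+O(h^4)$ and $D\beta_h=2h^2B+O(h^4)$, which proves the rest.

In the flat case, expand $m(\mathbf x+\mathbf v)$ to degree $r$, with remainder $\Omega(\mathbf x,\mathbf v)$. The moment $\int Wf(\mathbf x+h\mathbf u)\mathbf u^\alpha d\mathbf u$ vanishes for $1\le|\alpha|\le p$, and as a function of $h$ it is $C^4$ with the parity of $|\alpha|$. Only $|\alpha|=r$ and, for even $p$, $|\alpha|=r-1$ remain. The Taylor polynomial therefore contributes $h^rB+O(h^{r+2})$ to $\beta_h$ and $rh^rB+O(h^{r+2})$ to $D\beta_h$. Here $B$ is a combination, with $C^1$ coefficients, of derivatives of $m$ of order at most $r$.

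By Taylor's formula, both $\Omega$ and $\mathbf v\cdot\nabla_{\mathbf v}\Omega$ have the form

$$\sum_{|\alpha|=r}\mathbf v^\alpha\int_0^1q_\alpha(t)\{\partial^\alpha m(\mathbf x+t\mathbf v)-\partial^\alpha m(\mathbf x)\}\,dt\tag{5.2}$$

with fixed polynomials $q_\alpha$. This completes (a). Let $\vartheta_h(\mathbf x)=\int K(\mathbf u)\Omega(\mathbf x,h\mathbf u)d\mathbf u$. Since $Wf(\mathbf x+h\mathbf u)=K+O(h)$ and its $D$-derivative is $O(h)$,

$$\beta_h=h^rB+\vartheta_h+O(h^{s+1}),\qquad D\beta_h=rh^rB+D\vartheta_h+O(h^{s+1}),$$

where $|\vartheta_h|+|D\vartheta_h|=O(h^s)$. If $m$ is $C^{r+2}$, we may take $s=r+1$. The term of degree $r+1$ in $\Omega$ is odd, so $\vartheta_h=O(h^{r+2})$. This gives (c).

For (b), note that $r+s+1\ge2s$. It therefore suffices to show that $\int\chi\vartheta_h$ and $\int\chi D\vartheta_h$ are $O(h^{2s-r})$, where $\chi=gf\,\Pi B$. The function $\chi$ has compact support and is Hölder with exponent $s-r$. For $F=\partial^\alpha m$ with $|\alpha|=r$,

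$$\begin{aligned}&\int\chi(\mathbf x)\{F(\mathbf x+\mathbf v)+F(\mathbf x-\mathbf v)-2F(\mathbf x)\}d\mathbf x\\&\qquad=-\int\{\chi(\mathbf x+\mathbf v)-\chi(\mathbf x)\}\{F(\mathbf x+\mathbf v)-F(\mathbf x)\}d\mathbf x=O(|\mathbf v|^{2(s-r)}).\end{aligned}$$

Since $K(\mathbf u)\mathbf u^\alpha$ is even, symmetrizing (5.2) in $\mathbf u$ gives the required bound. □

The doubling of the Hölder exponent in the last step is familiar from quadratic functionals of a density [cf. Giné and Nickl (2008)].

We turn to the sample. Put $t_i=\hat m_i-m_i$. With $k$ and $z$ evaluated at $(\mathbf X_j-\mathbf X_i)/h$, let

$$(G_i,H_i,Z_i)=N^{-1}\sum_{j\ne i}k\cdot\big(zz^T,\ z(m_j-m_i)/h,\ z\varepsilon_j\big).$$

Let $(G_i^1,H_i^1,Z_i^1)$ be the same sums with $k(t)$ replaced by $-tk'(t)$. Rescaling the monomials or the weights does not change a least squares fit, so $D$ acts only through $k$. Hence, unless $h$ equals some $|\mathbf X_j-\mathbf X_i|$,

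$$\begin{aligned}t_i&=z_0^TG_i^{-1}(Z_i+hH_i),\\ Dt_i&=z_0^TG_i^{-1}\{Z_i^1+hH_i^1-G_i^1G_i^{-1}(Z_i+hH_i)\}.\end{aligned}\tag{5.3}$$

The rank-one update formula gives

$$\tilde m_i=\hat m_i+\frac{\ell_i}{1+\ell_i}(Y_i-\hat m_i),\qquad \ell_i=N^{-1}z_0^TG_i^{-1}z_0 .\tag{5.4}$$

Say that an event is *overwhelmingly likely* if its complement has probability $O(n^{-C})$ for every $C$, uniformly over nonrandom $h\in H_n$. Given $\mathbf X_i$ with $w_i>0$, Rosenthal's inequality shows that each of the six sums is within $O(\delta)$ of its mean in every $L^q$. It is therefore overwhelmingly likely that all these $G_i$ are within $n^\gamma\delta$ of $G_h(\mathbf X_i)$.

In (5.3) and in $\ell_i$ we may thus replace matrix inversion by a smooth compactly supported map that agrees with it near all the matrices $G_h(\mathbf x)$. We do so in the next lemma, keeping the notation.

LEMMA 5.2. *Assume Conditions 1–4.*

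(a) *Given $\mathbf X_i$ with $w_i>0$, the vector $T_i=(t_i,Dt_i,\ell_i/\delta)$ is independent of $\varepsilon_i$ and is $O(\rho)$ in every $L^q$. Its conditional moments satisfy $Et_i=\beta_h+O(\delta^2)$ and $EDt_i=D\beta_h+O(\delta^2)$. With errors $O\{\delta^2(h^2+\rho)\}$, they also satisfy*

$$Et_i^2=\beta_h^2+\frac{R\sigma^2}{fN},\qquad E\,2t_iDt_i=2\beta_hD\beta_h-\frac{dR\sigma^2}{fN},\qquad E\ell_i=\frac{K(0)}{fN}.$$

(b) *Let $P$ be a monomial of degree $\nu\le4$, and let $|F(\mathbf x,\varepsilon)|\le C(1+|\varepsilon|^3)$. It is overwhelmingly likely that $n^{-1}\sum w_iF(\mathbf X_i,\varepsilon_i)P(T_i)$ is within $\Delta\rho^{(\nu-1)_+}$ of its expectation.*

(c) *For bounded $F(\mathbf x)$, it is overwhelmingly likely that $|\langle F\varepsilon,t\rangle|+|\langle F\varepsilon,Dt\rangle|\le\Delta\rho$.*

PROOF. (a) Expand (5.3) about the conditional means of the six sums. In every $L^q$,

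$$t_i=\beta_h+\xi+\zeta+O(\delta^2),\qquad Dt_i=D\beta_h+D\xi+\zeta_1+O(\delta^2).$$

Here $\xi=z_0^TG_h^{-1}Z_i$, while $\zeta$ and $\zeta_1$ are centered functions of the covariates of order $h\delta$. The variables $\xi$ and $D\xi$ are $O(\delta)$ and are centered given all covariates. Moreover, $E\xi^2=v_h/N$ and $2E\xi D\xi=D(v_h/N)=(Dv_h-dv_h)/N$. Differentiation under the expectations is valid because $k$ is Lipschitz. Also $\ell_i=l_h/N+O(\delta^3)$. Now apply Lemma 5.1(a).

(b) Call the average $\Xi$, and let $\Xi^{(j)}$ be its value when observation $j$ is replaced by an independent copy. Burkholder's (1973) square function inequality for the Doob martingale, followed by the Minkowski and Jensen inequalities, gives for $q\ge2$

$$\|\Xi-E\Xi\|_{L^q}\le C_q\,n^{1/2}\max_j\|\Xi-\Xi^{(j)}\|_{L^q}.$$

The term $i=j$ contributes $O(\rho^\nu/n)$ to the last norm, which settles $\nu=0$. Another summand changes only if $\mathbf X_i$ is within $h$ of the old or the new $\mathbf X_j$. The number of such $i$ is $O(N)$ in every $L^q$.

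For each such $i$, the six sums change by at most $C(1+|\varepsilon_j|+|\varepsilon_j'|)/N$, where $\varepsilon_j'$ is the new error. The gradient of $T_i$ in these sums is polynomially bounded. So the summand changes by at most $\Theta_i/N$, where $\Theta_i=O(\rho^{\nu-1})$ in every $L^q$. Since $\|\max_i\Theta_i\|_{L^{2q}}=O(n^{1/(2q)}\rho^{\nu-1})$, the Cauchy–Schwarz inequality gives

$$\|\Xi-E\Xi\|_{L^q}=O(n^{1/(2q)-1/2}\rho^{\nu-1}).$$

Apply Markov's inequality with $q$ large.

(c) Each of $t_i$ and $Dt_i$ has the form $a_i+\sum_{j\ne i}a_{ij}\varepsilon_j$, with coefficients depending only on the covariates. In every $L^q$, $a_i=O(\rho)$ and $\sum_ja_{ij}^2=O(\delta^2)$. By Whittle (1960), a linear or off-diagonal quadratic form in independent centered variables with bounded moments has $L^q$ norm at most a constant times the Euclidean norm of its coefficients. Applied given the covariates, this shows that both inner products are $O(n^{-1/2}\rho)$ in every $L^q$. Markov's inequality completes the proof. □

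PROPOSITION 5.1. *Assume Conditions 1–4. For either criterion, with probability tending to one, simultaneously for all $h\in H_n$,*

$$Q-Q^0=M+RV/N+O(e+\rho^3),\tag{5.5}$$

$$DQ=DM-dRV/N+O(e+\rho^3),\tag{5.6}$$

$$Q-\tilde Q=2K(0)V/N+O(e),\tag{5.7}$$

$$n^{-1}\sum g_it_i^2=Eg\beta_h^2+RV/N+O(e).\tag{5.8}$$

*Formula (5.6) holds for both one-sided derivatives. In the flat case, for the criteria of Section 2, the constants depend on $m$ only through bounds on its derivatives up to order $r$ and a lower bound on its weighted variance. If $b=0$ and $m$ is $C^{r+2}$, then also, for some $c,C>0$,*

$$c\delta^2-o(n^{-1/2})\le Q-Q^0\le C(h^{2r+4}+\delta^2)+o(n^{-1/2}).\tag{5.9}$$

PROOF. We first show that the statements are overwhelmingly likely at a fixed $h$. Lemma 5.2 gives (5.8) directly. The cases $\nu=0$ and $\nu=4$ of its part (b), with Hölder's inequality, give

$$n^{-1}\sum w_i(1+|\varepsilon_i|^3)(|t_i|+|Dt_i|)^\nu=O(\rho^\nu),\qquad0\le\nu\le4.\tag{5.10}$$

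By the moment bounds, we may also assume that $\max|\varepsilon_i|\le n^\gamma$ and $\max_{w_i>0}|t_i|\le n^\gamma\rho$.

*The one-step criterion.* The derivative of the $i$th summand of $nQ$ with respect to the fitted value, at $m_i+t$, is

$$w_i\phi''(m_i+t)(t-\varepsilon_i)=2g_i(t-\varepsilon_i)-w_i\phi'''(m_i)\varepsilon_it+O\{w_i(1+|\varepsilon_i|)t^2\}.$$

Integrating this, or multiplying it by $Dt_i$, and using (5.10), we get

$$Q-Q^0=n^{-1}\sum\{g_i(t_i^2-2\varepsilon_it_i)-\tfrac12w_i\phi'''(m_i)\varepsilon_it_i^2\}+O(\rho^3),$$

$$DQ=n^{-1}\sum\{2g_i(t_i-\varepsilon_i)-w_i\phi'''(m_i)\varepsilon_it_i\}Dt_i+O(\rho^3).$$

The terms containing $\varepsilon_i$ have mean zero and are $O(\Delta\rho)$ by Lemma 5.2(b) and (c). The others give (5.5) and (5.6) by parts (a) and (b).

The cubic remainder in $Q-Q^0$ is also at most $Cn^{2\gamma}\rho\cdot n^{-1}\sum g_it_i^2$. By (5.1) and (5.8),

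$$Q-Q^0=\{1+o(1)\}(M+RV/N)+o(n^{-1/2}).$$

With Lemma 5.1(c), this gives (5.9).

Finally, by (5.4),

$$Q-\tilde Q=n^{-1}\sum w_i(\varepsilon_i-t_i)^2\int_0^{\ell_i/(1+\ell_i)}(1-u)\,\phi''\{\hat m_i+u(\varepsilon_i-t_i)\}\,du .$$

Since $\ell_i=O(\delta^2)$, (5.10) shows that this equals $2n^{-1}\sum g_i\varepsilon_i^2\ell_i+O(\delta^2\rho)$. Lemma 5.2 now gives (5.7).

*The correlation criterion.* For $\theta\in R^2$ put $\tau_\theta=\theta_1+\theta_2m+(1+\theta_2)t$, so that $Q=\min_\theta\|\varepsilon-\tau_\theta\|^2$. The minimizer is $\hat\theta=\Gamma^{-1}\mathbf c$, where $\Gamma$ is the sample Gram matrix of $(1,\hat m)$ and $\mathbf c=(\langle\varepsilon-t,1\rangle,\langle\varepsilon-t,\hat m\rangle)^T$.

By Lemma 5.2, $\Gamma$ is within $O(\rho)$ of the nonsingular population Gram matrix of $(1,m)$, and

$$\mathbf c=-(Ew\beta_h,\ Ewm\beta_h)^T+O(\rho^2+\Delta).$$

Hence $\hat\theta=O(\rho)$ and, uniformly on the support of $w$,

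$$\hat\theta_1+\hat\theta_2m+(1+\hat\theta_2)\beta_h=\Pi\beta_h+O(\rho^2+\Delta).\tag{5.11}$$

Expanding the square and applying Lemma 5.2 to each term gives, uniformly for $|\theta|\le C\rho$,

$$\|\varepsilon-\tau_\theta\|^2-Q^0=Ew\{\theta_1+\theta_2m+(1+\theta_2)\beta_h\}^2+RV/N+O(e).\tag{5.12}$$

At $\theta=\hat\theta$ this yields (5.5) and the lower bound in (5.9). If $b=0$, then $B=\alpha_1+\alpha_2m$ on $\{w>0\}$ for some $\alpha_1,\alpha_2$. Taking $\theta=-h^r(\alpha_1,\alpha_2)$ in (5.12) and using Lemma 5.1(c) gives the upper bound.

Because $\hat\theta$ is a stationary point, $DQ=2(1+\hat\theta_2)\langle\tau_{\hat\theta}-\varepsilon,Dt\rangle$. By Lemma 5.2 and (5.11), this equals

$$2Ew(\Pi\beta_h)D\beta_h-dRV/N+O(e+\rho^3),$$

which is (5.6).

For (5.7), write $Q=\|Y-\hat m\|^2-\mathbf c^T\Gamma^{-1}\mathbf c$. By (5.4), passing to the all-in fit changes $\mathbf c$ and $\Gamma$ by $O(\delta^2)$. Since $\mathbf c=O(\rho)$, the quadratic form changes by $O(\delta^2\rho)$. So (5.7) follows from the one-step case with $\phi(t)=t^2$.

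*Uniformity in $h$.* Take a grid in $H_n$ that includes the endpoints and has spacing of order $n^{-C_1}$. By a union bound, the preceding estimates hold at all grid points with probability tending to one.

Call the distances $|\mathbf X_i-\mathbf X_j|\in H_n$ with $w_i>0$ *knots*. Given two different pairs of observations, condition on everything except an observation that belongs to only one of them. In the coordinates $\pi_{\mathbf x}$, the corresponding knot has a bounded density. Hence, with probability $1-O(n^{4-C_1})$, no grid cell contains two knots. Almost surely no grid point is a knot.

The $G_i$, and then the fitted values and $\Gamma$, are Lipschitz in $h$ with constants polynomial in $n$. For large $C_1$, the inverses therefore stay bounded between grid points, and the fitted values stay in a compact subset of the domain of $\phi$. So $Q$ is continuous. Between knots, the left sides and main terms of (5.5)–(5.9) have derivatives at most $n^{C_0}$, where $C_0$ does not depend on $C_1$.

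Every $h$ that is not a knot, and each side of every knot, is joined to an end of its cell by an interval free of knots. Take $C_1>C_0+5$. Since $e\ge n^{-1}$, the estimates extend to all of $H_n$. □

PROOF OF THEOREMS 2.1, 2.2 AND 4.1 AND OF PROPOSITION 4.1. Suppose first that $b>0$. By (5.1), (5.5) and Lemma 5.1(b),

$$Q-Q^0=\{1+o_p(1)\}(bh^{2r}+RV/N)$$

uniformly on $H_n$. It follows that $\hat h/h_*\to1$ in probability. In particular, $\hat h$ is an interior point of $H_n$ with probability tending to one.

At an interior minimum, the left derivative of $Q$ is nonpositive and the right derivative is nonnegative. Both satisfy (5.6), so at $\hat h$

$$DM=dRV/N+O(e+\rho^3).$$

Combining this with (5.5) and (5.7) gives, at $\hat h$,

$$(1-\lambda)Q+\lambda\tilde Q-Q^0=\Big(M-\frac{DM}{2r}\Big)+2K(0)(\lambda^*-\lambda)\frac VN+O(e+\rho^3).\tag{5.13}$$

The first term on the right is $O(\hat h^{2s})$ by Lemma 5.1(b). The second is $(1-\lambda/\lambda^*)L_n\{1+o_p(1)\}$. Since $\delta^2/\hat h^{2r}\to2rb/(dRV)$ and $r\ge2$, the last is $O(\hat h^{2r+2})+o(n^{-1/2})$.

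This proves the expansions in Theorems 2.1 and 4.1, and hence efficiency in case (i). It also proves case (ii) when $b>0$, on taking $s=r+1$. Proposition 4.1 follows from (5.7) and (5.8), which show that its numerator and denominator are both $L_n\{1+o_p(1)\}$.

It remains to treat case (ii) with $b=0$. At $h=n^{-1/(2r+4+d)}\in H_n$, the upper bound in (5.9) is $o(n^{-1/2})$, because $d<2r+4$. The lower bound then shows that, at $\hat h$, both $\delta^2$ and $Q-Q^0$ are $o_p(n^{-1/2})$. By (5.7), so is $Q-\tilde Q$. □

PROOF OF THEOREM 3.2. The functions constructed below have $b>0$, so Theorem 2.1 settles the case $\lambda\ne\lambda^*$. Let $\lambda=\lambda^*$. Since $n^{-1/2}=O(h_*^{2s})$, it suffices to show that the first term on the right of (5.13) has exact order $h_*^{2s}$ and dominates the $O(\hat h^{2r+2})$ remainder.

Let

$$\psi(t)=\int K(\mathbf u)\cos(tu_1)\,d\mathbf u-1=c_rt^r+c_{r+2}t^{r+2}+O(t^{r+4}).$$

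We claim that $c_rc_{r+2}\ne0$. The coefficient $c_{2\nu}$ is a nonzero multiple of $\int K|\mathbf u|^{2\nu}$. Suppose it vanishes for some $\nu\ge r/2$. Regard the polynomial $P$ of Section 2 as a polynomial in $y=|\mathbf u|^2$. It is then orthogonal to $y,\dots,y^{r/2-1},y^\nu$ under a positive density on $(0,1)$. These $r/2$ powers form a Chebyshev system there, so $P$ changes sign at least $r/2$ times. This contradicts its degree and proves the claim.

Write $J_\omega(\mathbf x)=\sin(\omega x_1)$. Because $f$ is constant, a function $m=x_1+\sum_l a_lJ_{\omega_l}$ has $\beta_h=\sum_l a_l\psi(h\omega_l)J_{\omega_l}$.

*The case $s=r+1$.* Take $m=x_1+\omega^{-r}J_\omega$. By the Riemann–Lebesgue lemma, $\kappa_\omega=Ew(\Pi J_\omega)^2\to1/2$ as $\omega\to\infty$. We have $M=\kappa_\omega\omega^{-2r}\psi(h\omega)^2$. Thus $b=\kappa_\omega c_r^2$ and, for fixed $\omega$,

$$M-\frac{DM}{2r}=-\frac2r\,\kappa_\omega c_rc_{r+2}\,\omega^2h^{2r+2}\{1+o(1)\}.$$

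For large $\omega$, the constant $b$ and the derivatives of $m$ up to order $r$ are bounded uniformly in $\omega$, and the weighted variance of $m$ is bounded below. By Proposition 5.1, the constant in the $O(\hat h^{2r+2})$ remainder does not depend on $\omega$. Fixing $\omega$ large enough proves the result.

*The case $s<r+1$.* Take $m=x_1+\sum_{l\ge1}\omega_l^{-s}J_{\omega_l}$, with $\omega_{l+1}=\exp(\omega_l)$. This lacunary series satisfies Condition 2. For large $\omega_1$, the first term dominates $B=c_r\sum\omega_l^{r-s}J_{\omega_l}$, so $b>0$.

Put $\psi_1(t)=\psi(t)-t\psi'(t)/r$, which behaves like $-(2/r)c_{r+2}t^{r+2}$ near zero. Choose $t_0>0$ with $\psi(t_0)\psi_1(t_0)\ne0$, and choose sample sizes $n_l$ along which $h_*\omega_l\to t_0$. When $h/h_*\to1$, the frequencies above $\omega_l$ contribute less than any power of $h$, and

$$\beta_h-D\beta_h/r=\omega_l^{-s}\psi_1(h\omega_l)J_{\omega_l}+O(h^{r+2}\log^2\omega_l).$$

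Apart from those higher frequencies, $\Pi\beta_h$ is the sum of $\omega_l^{-s}\psi(h\omega_l)J_{\omega_l}$ and a function with $C^1$ norm $O(h^r\log\omega_l)$. Integration by parts shows that the integral of this function against $wJ_{\omega_l}$ is $O(h^{r+1}\log\omega_l)$. Since $s<r+1$,

$$M-\frac{DM}{2r}=Ew(\Pi\beta_h)(\beta_h-D\beta_h/r)=\omega_l^{-2s}\{\tfrac12\psi(t_0)\psi_1(t_0)+o(1)\}.$$

This has exact order $h_*^{2s}$ and dominates $h_*^{2r+2}$. □
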